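\documentclass[12pt]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\SC}{\mathrm{SC}}

\begin{document}

\title{Non-Composability of Private Quantum Channels and Hypothesis Testing with Entangled Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
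\maketitle

\begin{abstract}
A channel satisfies $\varepsilon$-quantum local differential privacy (QLDP) if changing its input changes the probability of every measurement outcome by a factor of at most $e^\varepsilon$. Two classical channels with this property, used side by side, have it with parameter $2\varepsilon$. For quantum channels on entangled inputs, composition is known when $\varepsilon$ is of the order of the inverse input dimension. We prove that no dimension-independent composition theorem exists, however weak. For every $\varepsilon>0$ and every $d$, there is an $\varepsilon$-QLDP channel, two uses of which transmit two $d$-dimensional quantum systems with arbitrarily small error. The two users only need to share a fixed entangled state, and the receiver holds no side information. It follows that the trace-distance contraction coefficient can jump from nearly zero to nearly one under a tensor square, that entanglement among users removes the cost of privacy in quantum hypothesis testing, and that $\varepsilon$-QLDP channels have unbounded classical and quantum capacities. The main step is to construct two channels whose outputs all have nearly uniform eigenvalues, while one joint output is supported on an arbitrarily small fraction of the space. The construction uses families of operators that commute as linear spaces, but whose individual members satisfy the norm bounds of free random variables.
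\end{abstract}

\tableofcontents

\section{Introduction}

In the local model of differential privacy, each user randomizes their data before handing it to a curator. The model is useful because its guarantee composes~\cite{DR14}. If $M_1$ and $M_2$ are classical mechanisms satisfying $\varepsilon_1$- and $\varepsilon_2$-local differential privacy, then
\begin{equation}\label{eq:classical}
(M_1\otimes M_2)(P)\leq e^{\varepsilon_1+\varepsilon_2}\,(M_1\otimes M_2)(Q)
\end{equation}
for all joint input distributions $P$ and $Q$, no matter how correlated. Each device can therefore be certified on its own.

Quantum local differential privacy (QLDP)~\cite{HRF23} imposes the same likelihood-ratio constraint on a quantum channel, for all input states and all measurements. Nuradha and Wilde~\cite{NW25} quantified how little such a channel lets through. They proved that every $\varepsilon$-QLDP channel $\cA$ contracts the normalized trace distance according to the optimal bound
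\begin{equation}\label{eq:NW}
T(\cA(\rho),\cA(\sigma))\leq \tanh(\varepsilon/2)\,T(\rho,\sigma),
\end{equation}
that its Holevo information is at most $\varepsilon\tanh(\varepsilon/2)$, and that for $\varepsilon<1$ one needs $\Theta(1/\varepsilon^2)$ privatized samples to distinguish two orthogonal states. Private hypothesis testing was studied independently in~\cite{CHR24}. These results concern one use of a channel, or several uses on product states. It is natural to ask what remains of them when the users' inputs are entangled.

Several partial answers are known. Composition holds on product inputs~\cite{HRF23,AN26}. Bhalerao, Nuradha, and Leditzky~\cite[Theorem~IV.3]{BNL26} proved a composition theorem for arbitrary entangled inputs under the assumption $\varepsilon_i<\ln(d_i/(d_i-1))$, where $d_i$ is the input dimension; in this regime the channels break entanglement. In the negative direction, composition can fail for correlated channels that are not tensor products~\cite{AN26}, and global measurements can violate the classical rule for parallel composition~\cite{Par26}. A private channel can also lose its guarantee when the adversary keeps a noiseless system entangled with the input~\cite{HLSW04,LGY26}. In that attack, one of the two systems reaching the adversary is not privatized at all. To our knowledge, the following question has remained open:
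\begin{quote}
If two independent channels are both $\varepsilon$-QLDP for a sufficiently small constant $\varepsilon$, does their tensor product satisfy any privacy guarantee at all?
\end{quote}

\subsection{Contributions}

We answer this question in the negative. For all $\varepsilon,\delta>0$ and every $d$, we construct an $\varepsilon$-QLDP channel $\cA$ acting on a $d$-dimensional data system and an auxiliary system. If two users prepare their auxiliary systems in a fixed entangled state and each applies $\cA$, then the curator can recover both data systems with error at most $\delta$ in normalized diamond distance (Theorem~\ref{thm:main}). The privacy of $\cA$ holds for all states of its entire input, including the auxiliary system. Hence there is no implication of the form ``$\cA$ is $\varepsilon$-QLDP $\Rightarrow$ $\cA\otimes\cA$ is $(\varepsilon',\delta')$-QLDP'' with constants $\varepsilon>0$, $\varepsilon'<\infty$, and $\delta'<1$ (Corollary~\ref{cor:nocomp}).

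As an application, we show that when users may share entanglement, the sample complexity of $\varepsilon$-private hypothesis testing is essentially the non-private one, for every $\varepsilon>0$ (Corollary~\ref{cor:SC}). We also show that $\varepsilon$-QLDP channels have unbounded classical and quantum capacities (Corollary~\ref{cor:capacity}).

These results rest on Theorem~\ref{thm:rank}. It provides two channels with output dimension $k$ such that every eigenvalue of every output lies in $[(1-\gamma)/k,(1+\gamma)/k]$, while one joint output has rank at most $\theta k^2$. Both $\gamma$ and $\theta$ can be arbitrarily small. Thus additivity of the minimum output entropy fails by an unbounded amount even if single uses are measured by the smallest R\'enyi entropy and the joint use by the largest (Corollary~\ref{cor:renyi}).

The idea is as follows. Take $m$ linear spaces of operators $\cX_1,\ldots,\cX_m$, and build a channel from products containing one operator from each of $m/2$ of these spaces. On a maximally entangled input, the operators of the two users are multiplied together. If $\cX_i\cX_j=\cX_j\cX_i$, only the number of factors from each space matters. This leaves at most $3^m$ possibilities out of roughly $4^m$, so the joint output has low rank. Ordinary commutation gives this equality, but commuting operators can all be large on the same input, which destroys privacy. We instead arrange that exchanging two factors acts on their coefficients by a unitary that sends every product vector to a highly entangled one. The equality of spaces survives, while the operator norms behave as if the factors were free.

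\textit{Note on related work}: Additivity was disproved for R\'enyi entropies of order greater than one in~\cite{HW08}, and for the von Neumann entropy in~\cite{Has09}. The closest result to ours is due to Wang~\cite{Wan26}, who obtained channels with vanishing Holevo information and diverging two-use Holevo information; see also~\cite{SG26}. Small Holevo information is an average-case property and does not imply privacy. Indeed, the channels of~\cite{Wan26} have outputs with different supports, so they are not $\varepsilon$-QLDP for any finite $\varepsilon$.

We borrow the use of a maximally entangled test input from~\cite{HW08,Has09}, and the passage through free operators and their tensor products from~\cite{Col18,CY22,Wan26}. An entropy saving from not knowing which of two channels acted also appears in~\cite{Low26}. Our norm estimate starts from the splitting into creation and annihilation parts that underlies Haagerup's inequality~\cite{Haa79,Buc99}. Exchange relations of the form~\eqref{eq:exchange} define Heisenberg pairs in the theory of twisted tensor products~\cite{MRW14}, and unitaries that entangle every product vector are called universal entanglers~\cite{CDJYY08}. The new ingredients here are a finite-dimensional exchange relation governed by an arbitrarily strong entangler (Proposition~\ref{prop:gadget}) and the two-sided operator-norm estimate that it yields (Proposition~\ref{prop:norm}).

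\subsection{Organization}

Section~\ref{sec:background} fixes notation and states the results that we quote from free probability. Section~\ref{sec:construction} constructs the channels with a low-rank joint output, and Section~\ref{sec:composition} deduces the failure of composition. Hypothesis testing is treated in Section~\ref{sec:testing}, and capacities and output entropies in Section~\ref{sec:other}. Section~\ref{sec:conclusion} lists open questions. The appendix proves Proposition~\ref{prop:gadget}.

\section{Notation and Background}\label{sec:background}

\subsection{Notation}

We refer to~\cite{Wil17} for standard notions of quantum information theory. All channels act on finite-dimensional systems; infinite-dimensional spaces appear only in intermediate steps. We write $\|\cdot\|$ for the norm of a vector and for the operator norm, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms, and $\|\cdot\|_\diamond$ for the diamond norm. The normalized trace distance is $T(\rho,\sigma):=\frac12\|\rho-\sigma\|_1$. Inner products are linear in the second argument. Tensor factors are identified by their labels and not by their positions, and operators are extended by the identity $I$ to factors on which they do not act. Transposes and complex conjugates refer to fixed product bases. We set $[m]:=\{1,\ldots,m\}$.

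The Weyl operators on $\CC^d$ are $w_t:=\mathsf X^{t_1}\mathsf Z^{t_2}$ for $t\in\ZZ_d^2$, where $\mathsf X$ and $\mathsf Z$ are the shift and clock matrices. They form an orthogonal basis of the $d\times d$ matrices, and averaging $w_tMw_t^\dagger$ over $t$ gives $\Tr[M]I/d$. A unitary on $V\otimes K$ is \emph{biunitary} if its partial transpose on $V$ (equivalently, on $K$) is also unitary.

\subsection{Privacy Models}

\begin{definition}[Quantum Local Differential Privacy~\cite{HRF23}]
A channel $\cA$ is $(\varepsilon,\delta)$-QLDP if
\begin{equation}
\Tr[M\cA(\rho)]\leq e^\varepsilon\Tr[M\cA(\sigma)]+\delta
\end{equation}
for all states $\rho,\sigma$ and all $0\leq M\leq I$. It is $\varepsilon$-QLDP if this holds with $\delta=0$; that is, if $\cA(\rho)\leq e^\varepsilon\cA(\sigma)$ for all $\rho,\sigma$.
\end{definition}

Our channels satisfy the following stronger condition, introduced in~\cite{HLSW04} for approximate quantum encryption. We allow the input and output dimensions to differ.

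\begin{definition}[Randomizing Channel]
A channel $\cN$ with output dimension $k$ is $\gamma$-randomizing if, for every state $\rho$,
\begin{equation}
(1-\gamma)\frac{I}{k}\leq\cN(\rho)\leq(1+\gamma)\frac{I}{k}.
\end{equation}
\end{definition}

A $\tanh(\varepsilon/2)$-randomizing channel is $\varepsilon$-QLDP, because $(1+\gamma)/(1-\gamma)=e^\varepsilon$ for $\gamma=\tanh(\varepsilon/2)$.

\subsection{Norm Estimates from Free Probability}

We rely on two known results. The first combines the strong asymptotic freeness of random permutations~\cite[Theorem~3]{BC19} with the Haagerup--Pisier inequality for free unitaries~\cite[Proposition~1.1]{HP93}.

\begin{fact}[Permutation Matrices]\label{fact:perm}
For every $s\geq2$, there is a sequence of tuples $(O_1^{(n)},\ldots,O_s^{(n)})$ of permutation matrices, restricted to the orthogonal complement of the all-ones vector, such that for all square matrices $X_1,\ldots,X_s$ of equal size,
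\begin{equation}
\limsup_{n\to\infty}\Big\|\sum_yX_y\otimes O_y^{(n)}\Big\|\leq2\max\Big\{\Big\|\sum_yX_yX_y^\dagger\Big\|,\ \Big\|\sum_yX_y^\dagger X_y\Big\|\Big\}^{1/2}.
\end{equation}
\end{fact}

For a finite-dimensional Hilbert space $V$ with conjugate space $\overline V$, let $F(V):=\bigoplus_{n\geq0}(V\oplus\overline V)^{\otimes n}$ be the full Fock space. The creation operators $c(z)\xi:=z\otimes\xi$, for $z\in V\oplus\overline V$, satisfy $c(z)^\dagger c(z')=\langle z,z'\rangle I$. For an orthonormal basis $(e_\alpha)$ of $V$, the operators
\begin{equation}
g_\alpha:=c(e_\alpha)+c(\bar e_\alpha)^\dagger
\end{equation}
form a free circular family, so that their real and imaginary parts are free semicircular elements. The unital C$^*$-algebra $\cC(V)$ that they generate is contained in a nuclear Cuntz--Toeplitz algebra, and is therefore exact. Spatial tensor products of exact C$^*$-algebras are exact~\cite{BO08}. The second result is due to Haagerup and Thorbj{\o}rnsen~\cite[Theorem~9.1]{HT05}.

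\begin{fact}[Matrix Models for Circular Families]\label{fact:HT}
There is a sequence of tuples of matrices $g^{(n)}=(g_\alpha^{(n)})_\alpha$ such that, for every unital exact C$^*$-algebra $\mathcal B$ and every noncommutative $*$-polynomial $P$ with coefficients in $\mathcal B$, the norm of $P(g^{(n)})$ converges to the norm of $P(g)$ in the spatial tensor product $\mathcal B\otimes\cC(V)$.
\end{fact}

\section{Private Channels with a Low-Rank Joint Output}\label{sec:construction}

In this section, we first introduce an exchange relation between two families of operators. We then impose it on every pair among $m$ families, estimate the norms of the resulting products, and turn these products into channels.

\subsection{Entangling Exchange Relations}

For an operator $R$ on $V\otimes V'$, define
\begin{equation}
\mu(R):=\max\big|\langle u\otimes v,\,R(u'\otimes v')\rangle\big|,
\end{equation}
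where the maximum is over unit vectors $u,u'\in V$ and $v,v'\in V'$. This is a norm. It is invariant under adjoints and under multiplication by local unitaries.

\begin{lemma}[Ancillary Systems]\label{lem:mu}
Let $R$ act on $V\otimes V'$, and let $E,E'$ be finite-dimensional.
\begin{enumerate}
\item[(a)] With respect to the cut $VE|V'E'$, we have $\mu(R\otimes I_{EE'})\leq\mu(R)$.
\item[(b)] If $\phi$ and $\phi'$ are unit vectors that are product across $VE|V'E'$ and $V'E|VE'$, respectively, then $|\langle\phi,(R\otimes I_{EE'})\phi'\rangle|\leq\mu(R)$.
\item[(c)] If $U$ is unitary on $E\otimes E'$, then $\mu(R\otimes U)\leq\dim(E\otimes E')\,\mu(R)$ with respect to $VE|V'E'$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
In both (a) and (b), the inner product involves four unit vectors. Two of them, say $z$ and $z'$, contain $E$, and the other two, say $y$ and $y'$, contain $E'$. Expand them in orthonormal bases of $E$ and $E'$. The inner product is then bounded in absolute value by
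\begin{equation}
\mu(R)\sum_\alpha\|z_\alpha\|\|z'_\alpha\|\sum_\beta\|y_\beta\|\|y'_\beta\|\leq\mu(R),
\end{equation}
by the Cauchy--Schwarz inequality. For (c), expand $U$ in products of Weyl operators. There are $\dim(E\otimes E')^2$ coefficients, and their squared moduli sum to one. Their moduli therefore sum to at most $\dim(E\otimes E')$, and (a) applies to each term.
\end{IEEEproof}

\begin{proposition}[Entangling Exchange Relation]\label{prop:gadget}
For every $\eta>0$, there exist finite-dimensional Hilbert spaces $V,V',K$, biunitaries $W$ on $V\otimes K$ and $W'$ on $V'\otimes K$, and a unitary $R$ on $V\otimes V'$, such that
\begin{equation}\label{eq:exchange}
WW'=W'WR\qquad\text{and}\qquad\mu(R)\leq\eta .
\end{equation}
\end{proposition}

\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\subsection{Twisted Products}

For the rest of this section, fix an even integer $m\geq2$ and a prime $p\geq144m^2$. Let $\eta>0$ be a parameter, to be chosen later as a function of $m$ and $p$ only.

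List the pairs $i<j$ in $[m]$ in any order. For each pair in turn, use Proposition~\ref{prop:gadget} to choose spaces $V_{ij},V_{ji},K_{ij}$ and operators $W_{ij},W_{ji},R_{ij}$, in the roles of $V,V',K$ and $W,W',R$, such that
\begin{equation}\label{eq:hierarchy}
\mu(R_{ij})\prod_{(i',j')\text{ listed before }(i,j)}\dim(V_{i'j'}\otimes V_{j'i'})\leq\eta .
\end{equation}
Set
\begin{equation}
V_i:=\CC^p\otimes\CC^{n_i}\otimes\bigotimes_{j\neq i}V_{ij},\qquad K:=\bigotimes_{i<j}K_{ij},\qquad W_i:=\bigotimes_{j\neq i}W_{ij},
\end{equation}
with the integers $n_i$ chosen so that all $V_i$ have the same dimension $N$. Each $W_i$ is biunitary on $V_i\otimes K$. Since $K_{ij}$ is the only factor on which both $W_i$ and $W_j$ act, we have $W_iW_j=W_jW_iR_{ij}$ for $i<j$. The operators $R_{ij}$ act on pairwise disjoint factors, and $R_{ij}$ commutes with $W_l$ for $l\notin\{i,j\}$.

For $S=\{i_1<\cdots<i_r\}\subseteq[m]$, put $V_S:=\bigotimes_{i\in S}V_i$ and $W_S:=W_{i_1}\cdots W_{i_r}$, with $V_\emptyset:=\CC$. Exchanging adjacent factors repeatedly gives, for disjoint $J,L\subseteq[m]$,
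\begin{equation}\label{eq:reorder}
W_{J\cup L}=W_JW_LR_{J,L},\qquad\text{where}\quad R_{J,L}:=\prod_{i\in L,\ j\in J,\ i<j}R_{ij}.
\end{equation}
The next lemma says that a vector cannot be close to product for two crossing reorderings.

\begin{lemma}[Crossing Cuts]\label{lem:cuts}
Let $J,J'\subseteq S$ be distinct sets of equal size. Let $\phi,\phi'\in V_S$ be unit vectors that are product across $V_J|V_{S\setminus J}$ and $V_{J'}|V_{S\setminus J'}$, respectively. Then
\begin{equation}
\big|\langle R_{J,S\setminus J}^\dagger\phi,\ R_{J',S\setminus J'}^\dagger\phi'\rangle\big|\leq\eta .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Partition $S$ into $P:=J\cap J'$, $C:=J\setminus J'$, $C':=J'\setminus J$, and $Q:=S\setminus(J\cup J')$. The sets $C$ and $C'$ are nonempty. By definition,
\begin{equation}
R_{J,S\setminus J}R_{J',S\setminus J'}^\dagger=\prod_{i<j\text{ in }S}R_{ij}^{\,n_{ij}},\qquad n_{ij}:=\mathbf 1[i\notin J,\,j\in J]-\mathbf 1[i\notin J',\,j\in J'].
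\end{equation}
The exponent vanishes if $i$ and $j$ both lie in $P\cup Q$, both in $C$, or both in $C'$. Factors joining $P$ to $C$, or $Q$ to $C'$, preserve the product form of $\phi$ and can be absorbed into it. Factors joining $P$ to $C'$, or $Q$ to $C$, can likewise be absorbed into $\phi'$. What remains is the tensor product $U$ of the factors joining $C$ to $C'$, each of which has exponent $\pm1$.

By Lemma~\ref{lem:mu}(b), with ancillas $V_P$ and $V_Q$, the inner product is at most $\mu(U)$ in absolute value, for the cut $V_C|V_{C'}$. Single out the factor of $U$ that was listed last. Lemma~\ref{lem:mu}(a) removes the identity factors, and Lemma~\ref{lem:mu}(c) together with~\eqref{eq:hierarchy} gives $\mu(U)\leq\eta$.
\end{IEEEproof}

\medskip
Now let $F_1,\ldots,F_m$ be Hilbert spaces, and let $g_i$ be any linear map from $V_i$ to the bounded operators on $F_i$. Define $G_i\colon V_i\otimes F_i\to F_i$ by $G_i(v\otimes\xi):=g_i(v)\xi$, and put $G_S:=\bigotimes_{i\in S}G_i$. For $f\in V_S$, define an operator $x_S(f)$ on $\cH:=F_1\otimes\cdots\otimes F_m\otimes K$ by
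\begin{equation}\label{eq:xS}
x_S(f)\xi:=G_SW_S(f\otimes\xi).
\end{equation}
Since $G_i$ and $W_j$ act on different factors for $i\neq j$, we have
\begin{equation}\label{eq:product}
x_S(v_{i_1}\otimes\cdots\otimes v_{i_r})=x_{i_1}(v_{i_1})\cdots x_{i_r}(v_{i_r}),
\end{equation}
where $x_i:=x_{\{i\}}$. We set $\cV_r:=\bigoplus_{|S|=r}V_S$ and write $x(f):=\sum_Sx_S(f_S)$ for $f=(f_S)_S\in\cV_r$. Finally, let
\begin{equation}
k:=\dim\cV_{m/2}=\binom{m}{m/2}N^{m/2}.
\end{equation}

\begin{lemma}[Dimension of the Space of Products]\label{lem:span}
For every choice of the maps $g_i$, the operators $x(f)x(f')$ with $f,f'\in\cV_{m/2}$ span a space of dimension at most $(m+1)^2(3/4)^mk^2$.
\end{lemma}

\begin{IEEEproof}
Let $\cX_i:=x_i(V_i)$, and let a product of spaces denote the span of the products of their elements. Because $R_{ij}$ is an invertible operator on $V_i\otimes V_j$, the relation $W_iW_j=W_jW_iR_{ij}$ implies that $\cX_i\cX_j=\cX_j\cX_i$. By~\eqref{eq:product}, every $x(f)x(f')$ therefore lies in the sum of the spaces $\cX_1^{s_1}\cdots\cX_m^{s_m}$ with $s_i\in\{0,1,2\}$ and $\sum_is_i=m$. There are at most $3^m$ such spaces, each of dimension at most $N^m$. The claim follows from $\binom{m}{m/2}\geq2^m/(m+1)$.
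\end{IEEEproof}

\subsection{An Operator-Norm Estimate}

In this subsection, we make the choice
\begin{equation}\label{eq:circular}
F_i=F(V_i),\qquad g_i(v)=c(v)+c(\bar v)^\dagger .
\end{equation}
Let $a$ and $b$ be defined in the same way as $x$, but from the maps $v\mapsto c(v)$ and $v\mapsto c(\bar v)^\dagger$, respectively. Let $ab$ be the linear map on $\cV_r\otimes\cV_{r'}$ determined by $ab(u\otimes v):=a(u)b(v)$. Splitting each $G_i$ in~\eqref{eq:xS} into its two summands and applying~\eqref{eq:reorder}, we obtain
\begin{equation}\label{eq:wick}
x_S(f)=\sum_{J\sqcup L=S}ab(R_{J,L}f),
\end{equation}
where $R_{J,L}f$ is regarded as a vector in $V_J\otimes V_L$.

\begin{lemma}[Almost Orthogonality]\label{lem:orth}
The linear maps $\hat a_J\colon V_J\otimes\cH\to\cH$ and $\hat b_J\colon\overline V_J\otimes\cH\to\cH$, given by $\hat a_J(u\otimes\xi):=a(u)\xi$ and $\hat b_J(\bar u\otimes\xi):=b(u)^\dagger\xi$, are isometries. Furthermore, with $\eta':=2^m\eta$, all unit vectors $u,u'\in\cV_r$ satisfy
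\begin{equation}\label{eq:orth}
\big\|a(u)^\dagger a(u')-\langle u,u'\rangle I\big\|\leq\eta',\qquad\big\|b(u)b(u')^\dagger-\langle u',u\rangle I\big\|\leq\eta'.
\end{equation}
\end{lemma}

\begin{IEEEproof}
\underline{Creation part:} The map $\hat a_J$ is the unitary $W_J$ followed by the isometry that prepends the factor $V_i$ to $F_i$ for each $i\in J$. It is thus an isometry. Its range projection is $\Pi_J:=\prod_{i\in J}\Pi_i$, where $\Pi_i$ projects $F_i$ onto the tensors whose first factor lies in $V_i$.

Let $J\neq J'$ have size $r$, and put $S:=J\cup J'$, $L:=S\setminus J$, and $L':=S\setminus J'$. From~\eqref{eq:reorder} we get $\hat a_S=\hat a_J\hat a_LR_{J,L}$, and hence $\hat a_S^\dagger\hat a_J=R_{J,L}^\dagger\hat a_L^\dagger$. Since $\Pi_J\Pi_{J'}=\Pi_S=\hat a_S\hat a_S^\dagger$, it follows for $z\in V_J$, $z'\in V_{J'}$, and unit vectors $\xi,\xi'\in\cH$ that
\begin{equation}
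\langle a(z)\xi,a(z')\xi'\rangle=\big\langle R_{J,L}^\dagger(z\otimes\zeta),\ R_{J',L'}^\dagger(z'\otimes\zeta')\big\rangle,
\end{equation}
where $\zeta:=\hat a_L^\dagger\xi\in V_L\otimes\cH$ and $\zeta':=\hat a_{L'}^\dagger\xi'\in V_{L'}\otimes\cH$ have norm at most one. Expand $\zeta$ and $\zeta'$ in an orthonormal basis of $\cH$, apply Lemma~\ref{lem:cuts} to each term, and use the Cauchy--Schwarz inequality. This gives $\|a(z)^\dagger a(z')\|\leq\eta\|z\|\|z'\|$.

In $a(u)^\dagger a(u')=\sum_{J,J'}a(u_J)^\dagger a(u'_{J'})$, the diagonal terms sum to $\langle u,u'\rangle I$. The other terms have total norm at most $\eta\sum_{J,J'}\|u_J\|\|u'_{J'}\|\leq2^m\eta$.

\underline{Annihilation part:} For an operator $W=\sum_{\alpha,\beta}|\alpha\rangle\langle\beta|\otimes W_{\alpha\beta}$ on $V_S\otimes K$, define $W^\sharp:=\sum_{\alpha,\beta}|\alpha\rangle\langle\beta|\otimes(W_{\alpha\beta})^\dagger$ on $\overline V_S\otimes K$. This is the adjoint of a partial transpose, so each $W_i^\sharp$ is unitary. The operation reverses products of the $W_i$ with distinct indices. Hence each $W_S^\sharp$ is unitary, and~\eqref{eq:reorder} gives
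\begin{equation}
W_{J\cup L}^\sharp=(W_LW_JR_{L,J})^\sharp=W_J^\sharp W_L^\sharp\,\overline{R_{L,J}}.
\end{equation}
The map $\hat b_J$ is $W_J^\sharp$ followed by the isometry that prepends $\overline V_i$ to $F_i$ for each $i\in J$. It is thus an isometry, and $\hat b_S=\hat b_J\hat b_L\overline{R_{L,J}}$. The preceding argument now applies, using the complex conjugate of Lemma~\ref{lem:cuts} for the sets $L$ and $L'$.
\end{IEEEproof}

\medskip
For $t\in\ZZ_p^2$, let $U_t$ be the unitary on $\cV_r$ that acts on each summand $V_S$ by applying $w_t$ to the factor $\CC^p$ of every $V_i$ with $i\in S$. It commutes with all $R_{ij}$. We write $\EE_t$ for the uniform average over $t$.

On $\cV_r$, the unitaries $U_{(1,0)}$ and $U_{(0,1)}$ have $p$th power $I$ and commute up to the phase $e^{2\pi\mathrm ir/p}$. For $1\leq r\leq m$, this phase is a primitive $p$th root of unity. There is then a factorization $\cV_r\cong\CC^p\otimes\cV_r'$ in which the $U_t$ are, up to phases and relabeling, the Weyl operators of the first factor. Consequently, every unit vector $v\in\cV_r$ satisfies
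\begin{equation}\label{eq:twirl}
\big\|\EE_t\,U_t|v\rangle\langle v|U_t^\dagger\big\|\leq\frac1p\qquad(1\leq r\leq m).
\end{equation}

\begin{proposition}[Two-Sided Norm Estimate]\label{prop:norm}
If $\eta$ is sufficiently small in terms of $m$ and $p$, then, with the choice~\eqref{eq:circular}, every unit vector $f\in\cV_{m/2}$ satisfies
\begin{equation}\label{eq:norm}
\big\|\EE_t\,x(U_tf)^\dagger x(U_tf)-I\big\|\leq\frac{3m}{\sqrt p},\qquad\big\|\EE_t\,x(U_tf)x(U_tf)^\dagger-I\big\|\leq\frac{3m}{\sqrt p}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $Y:=p^{-1}\sum_t|t\rangle\otimes x(U_tf)$, so that the first inequality concerns $Y^\dagger Y$. By~\eqref{eq:wick},
\begin{equation}
Y=\sum_{r=0}^{m/2}Y_r,\qquad Y_r:=\frac1p\sum_t|t\rangle\otimes\sum_{J,L}ab\big((U_t\otimes U_t)f_{J,L}\big),\qquad f_{J,L}:=R_{J,L}f_{J\cup L},
\end{equation}
where the inner sum is over disjoint $J,L$ with $|J|=m/2-r$ and $|L|=r$. We have $Y_0^\dagger Y_0=\EE_t\,a(U_tf)^\dagger a(U_tf)$, which is within $\eta'$ of $I$ by Lemma~\ref{lem:orth}. We show that $\|Y_r\|\leq2/\sqrt p$ for each $r\geq1$. To this end, fix such an $r$, and set $\tau:=3^{-m}/(2\sqrt p)$ and $\nu:=3^m\tau^{-2}$.

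\underline{Small Schmidt coefficients:} Take a Schmidt decomposition of each $f_{J,L}$ across $V_J|V_L$. Let $h\in\cV_{m/2-r}\otimes\cV_r$ be the sum, over all $(J,L)$, of the Schmidt terms with coefficient greater than $\tau$. There are at most $3^m$ pairs $(J,L)$, and $\|f_{J,L}\|\leq1$, so $h$ has at most $\nu$ terms.

For any Schmidt decomposition $z=\sum_ns_nu_n\otimes v_n$ in $V_J\otimes V_L$, we have
\begin{equation}
ab(z)=\hat a_J\Big(\sum_ns_n|u_n\rangle\langle\bar v_n|\otimes I\Big)\hat b_L^\dagger,
\end{equation}
and so $\|ab(z)\|\leq\max_ns_n$. The unitary $U_t\otimes U_t$ preserves Schmidt coefficients. Therefore
\begin{equation}\label{eq:tail}
\|Y_r-Y_r'\|\leq3^m\tau=\frac1{2\sqrt p},\qquad\text{where}\quad Y_r':=\frac1p\sum_t|t\rangle\otimes ab\big((U_t\otimes U_t)h\big).
\end{equation}

\underline{Large Schmidt coefficients:} The terms of $h$ are mutually orthogonal. A term $s\,u\otimes v$ coming from $f_{J,L}$ has coefficient $s=\langle R_{J,L}^\dagger(u\otimes v),f\rangle$. Consider the unit vectors $R_{J,L}^\dagger(u\otimes v)\in\cV_{m/2}$ belonging to two different terms. They are orthogonal if the terms have the same $(J,L)$, or if they have different sets $J\cup L$. Otherwise their overlap is at most $\eta$, by Lemma~\ref{lem:cuts}. The Gram matrix of these vectors thus has norm at most $1+\nu\eta$, which implies that
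\begin{equation}\label{eq:bessel}
\|h\|^2\leq1+\nu\eta\leq1+\nu\eta'.
\end{equation}

\underline{Averaging over $t$:} For a unit vector $v\in\cV_r$,
\begin{align}
\big\|\EE_t\,b(U_tv)^\dagger b(U_tv)\big\|&=p^{-2}\Big\|\big[b(U_tv)b(U_{t'}v)^\dagger\big]_{t,t'}\Big\|\\
&\leq p^{-2}\Big\|\big[\langle U_{t'}v,U_tv\rangle\big]_{t,t'}\Big\|+\eta'\\
&\leq\frac1p+\eta',\label{eq:annihil}
\end{align}
where the equality is $\|M^\dagger M\|=\|MM^\dagger\|$ for a column of operators $M$. The first inequality applies~\eqref{eq:orth} to each entry of a $p^2\times p^2$ block matrix. The second follows from~\eqref{eq:twirl}, since the Gram matrix has the same norm as $\sum_tU_t|v\rangle\langle v|U_t^\dagger$.

Now let $h=\sum_n\sigma_nu_n\otimes v_n$ be a Schmidt decomposition across $\cV_{m/2-r}|\cV_r$. It has at most $\nu$ terms. By~\eqref{eq:orth}, the block matrix $[a(U_tu_n)^\dagger a(U_tu_{n'})]_{n,n'}$ has norm at most $1+\nu\eta'$ for every $t$. For a unit vector $\xi\in\cH$, we thus find that
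\begin{align}
\|Y_r'\xi\|^2&=\EE_t\Big\|\sum_n\sigma_n\,a(U_tu_n)b(U_tv_n)\xi\Big\|^2\\
&\leq(1+\nu\eta')\sum_n\sigma_n^2\,\EE_t\|b(U_tv_n)\xi\|^2\\
&\leq(1+\nu\eta')^2\Big(\frac1p+\eta'\Big),
\end{align}
where the last inequality uses~\eqref{eq:bessel} and~\eqref{eq:annihil}. The number $\nu$ depends only on $m$ and $p$. For small enough $\eta$, we therefore have $\|Y_r'\|\leq3/(2\sqrt p)$, and~\eqref{eq:tail} gives $\|Y_r\|\leq2/\sqrt p$.

\underline{Conclusion:} Summing over $r$ gives $\|Y-Y_0\|\leq\beta:=m/\sqrt p\leq1/12$. Hence
\begin{equation}
\|Y^\dagger Y-I\|\leq\eta'+2\beta\sqrt{1+\eta'}+\beta^2\leq3\beta
\end{equation}
for small enough $\eta$.

For the second inequality in~\eqref{eq:norm}, apply the same steps to the column of the operators $x(U_tf)^\dagger$, whose terms have the form $b(v)^\dagger a(u)^\dagger$. Lemma~\ref{lem:orth} is symmetric in $a$ and $b^\dagger$. The term with $J=\emptyset$ now plays the role of $Y_0$. For the other terms, \eqref{eq:tail} and~\eqref{eq:bessel} are unchanged, and the proof of~\eqref{eq:annihil} gives $\|\EE_t\,a(U_tu)a(U_tu)^\dagger\|\leq1/p+\eta'$.
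\end{IEEEproof}

\subsection{Construction of the Channels}

\begin{theorem}[Randomizing Channels with a Low-Rank Joint Output]\label{thm:rank}
Let $m\geq2$ be even, and let $p\geq144m^2$ be prime. There exist $(12m/\sqrt p)$-randomizing channels $\cN_1,\cN_2$, with a common finite-dimensional input space and output dimension $k$, and a pure state $\psi$, such that
\begin{equation}\label{eq:rank}
\operatorname{rank}\,(\cN_1\otimes\cN_2)(\psi)\leq p^4(m+1)^2\Big(\frac34\Big)^mk^2 .
\end{equation}
Consequently, for all $\gamma,\theta\in(0,1)$, there exist $\gamma$-randomizing channels $\cN_1,\cN_2$ and a pure state $\psi$ with $\operatorname{rank}\,(\cN_1\otimes\cN_2)(\psi)\leq\theta k^2$.
\end{theorem}

\begin{IEEEproof}
\underline{Passage to finite dimensions:} Fix $\eta$ as in Proposition~\ref{prop:norm}. The two expressions in~\eqref{eq:norm} lie in the spatial tensor product of $\cC(V_1),\ldots,\cC(V_m)$ and the matrix algebra of $K$. Regard them as $*$-polynomials in the circular family of $V_1$, with coefficients in the tensor product of the other algebras, which is exact. By Fact~\ref{fact:HT}, we can replace $g_1$ by a matrix-valued linear map while increasing both norms by at most $1/\sqrt p$. This holds simultaneously for all unit vectors $f$, since the approximating matrices are bounded, so that the norms are equicontinuous functions on a compact sphere.

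Repeat this step for $g_2,\ldots,g_m$. The space $\cH$ is then finite-dimensional, and~\eqref{eq:norm} holds with right-hand side $\gamma_0:=4m/\sqrt p\leq1/3$. Lemma~\ref{lem:span} still applies, because it holds for all maps $g_i$.

\underline{Single outputs:} Set $y_1(f):=x(f)$ and $y_2(f):=x(f)^{\mathsf T}$. For $j\in\{1,2\}$ and an orthonormal basis $e_1,\ldots,e_k$ of $\cV_{m/2}$, define
\begin{equation}
M_j(f):=\EE_t\,y_j(U_tf)^\dagger y_j(U_tf),\qquad\Xi_j:=\frac1k\sum_{\alpha=1}^kM_j(e_\alpha).
\end{equation}
The operator $M_2(f)$ is the transpose of $\EE_t\,x(U_tf)x(U_tf)^\dagger$. Thus $M_j(f)$ lies between $(1-\gamma_0)I$ and $(1+\gamma_0)I$ for every unit vector $f$, and so does $\Xi_j$. The map
\begin{equation}\label{eq:isometry}
\xi\mapsto\frac1{p\sqrt k}\sum_{\alpha,t}|\alpha\rangle\otimes|t\rangle\otimes y_j(U_te_\alpha)\,\Xi_j^{-1/2}\xi
\end{equation}
is an isometry. Let $\cN_j$ be the channel that applies it and keeps only the first register. For a unit vector $\phi\in\CC^k$, put $f:=\sum_\alpha\langle\phi|\alpha\rangle e_\alpha$. Then, for every state $\rho$,
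\begin{equation}
k\,\langle\phi|\cN_j(\rho)|\phi\rangle=\Tr\big[\rho\,\Xi_j^{-1/2}M_j(f)\,\Xi_j^{-1/2}\big]\in\Big[\frac{1-\gamma_0}{1+\gamma_0},\frac{1+\gamma_0}{1-\gamma_0}\Big]\subseteq[1-3\gamma_0,1+3\gamma_0].
\end{equation}
Hence $\cN_j$ is $(12m/\sqrt p)$-randomizing.

\underline{Joint output:} Let $\Omega:=\sum_n|n\rangle\otimes|n\rangle\in\cH\otimes\cH$, and let $\psi$ be the pure state proportional to $(\Xi_1^{1/2}\otimes\Xi_2^{1/2})\Omega$. Since $(I\otimes M^{\mathsf T})\Omega=(M\otimes I)\Omega$, the two isometries~\eqref{eq:isometry} map this vector to a multiple of
\begin{equation}
\sum_{\alpha,\alpha'}|\alpha,\alpha'\rangle\otimes\sum_{t,t'}|t,t'\rangle\otimes\big(x(U_te_\alpha)\,x(U_{t'}e_{\alpha'})\otimes I\big)\Omega .
\end{equation}
By Lemma~\ref{lem:span}, the inner sums all lie in one subspace of dimension at most $p^4(m+1)^2(3/4)^mk^2$. This bounds the Schmidt rank between the outputs and the discarded registers, which proves~\eqref{eq:rank}.

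For the last claim, use Bertrand's postulate to choose a prime $p$ between $144m^2/\gamma^2$ and $2\lceil144m^2/\gamma^2\rceil$. Then $12m/\sqrt p\leq\gamma$, and $p^4(m+1)^2(3/4)^m\to0$ as $m\to\infty$.
\end{IEEEproof}

\section{Failure of Composition under Quantum Privacy Constraints}\label{sec:composition}

We now convert low rank into the transmission of data. Each user encrypts their data with a random key, and imprints the key on the output of one of the channels from Theorem~\ref{thm:rank}. A single output hides its key, but the pair reveals both.

\begin{theorem}[Two Private Channels Can Reveal Their Data]\label{thm:main}
Let $\varepsilon>0$, let $\delta\in(0,1)$, and let $D$ be a system of dimension $d\geq2$. There exist finite-dimensional systems $A$ and $B$, an $\varepsilon$-QLDP channel $\cA_{DA\to B}$, a pure state $\psi_{A_1A_2}$, and a channel $\cD_{B_1B_2\to D_1D_2}$ such that
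\begin{equation}\label{eq:main}
\frac12\Big\|\cD\circ(\cA\otimes\cA)\big((\cdot)_{D_1D_2}\otimes\psi_{A_1A_2}\big)-\id_{D_1D_2}\Big\|_\diamond\leq\delta .
\end{equation}
Moreover, $\cA$ is $\tanh(\varepsilon/2)$-randomizing.
\end{theorem}

\begin{IEEEproof}
Take $\cN_1,\cN_2,\psi$ from Theorem~\ref{thm:rank}, with
\begin{equation}
\gamma:=\frac{\tanh(\varepsilon/2)}{2d^3},\qquad\theta:=\frac{\delta}{8d^4}.
\end{equation}
For unitaries $u_{j,\kappa}$ on $\CC^k$, to be chosen below, define
\begin{equation}
\cA_j(\rho):=\frac1{d^2}\sum_{\kappa\in\ZZ_d^2}(w_\kappa\otimes u_{j,\kappa})\,(\id_D\otimes\cN_j)(\rho)\,(w_\kappa\otimes u_{j,\kappa})^\dagger,\qquad j\in\{1,2\}.
\end{equation}

\underline{Privacy:} Let $\Delta_j(X):=k\cN_j(X)-\Tr[X]I$. The spectral decomposition gives $\|\Delta_j(X)\|\leq\gamma\|X\|_1$ for Hermitian $X$, and hence $\|\Delta_j(X)\|\leq2\gamma\|X\|_1$ for all $X$. Write an arbitrary input state as $\rho=\sum_{n,n'=1}^d|n\rangle\langle n'|\otimes\rho_{nn'}$, where $\|\rho_{nn'}\|_1\leq1$. Then
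\begin{equation}
\Big\|(\id_D\otimes\cN_j)(\rho)-\rho_D\otimes\frac Ik\Big\|\leq\frac1k\sum_{n,n'}\|\Delta_j(\rho_{nn'})\|\leq\frac{2d^2\gamma}{k}.
\end{equation}
Averaging over $\kappa$ maps $\rho_D\otimes I/k$ to $I/(dk)$ and does not increase the operator norm. Thus $\cA_j$ is $2d^3\gamma$-randomizing for every choice of the unitaries, and $2d^3\gamma=\tanh(\varepsilon/2)$.

\underline{Decoding:} Let $\omega:=(\cN_1\otimes\cN_2)(\psi)$, and let $\Pi$ be the projection onto its support. For a pair of keys $\boldsymbol\kappa=(\kappa_1,\kappa_2)$, let $\omega_{\boldsymbol\kappa}$ and $\Pi_{\boldsymbol\kappa}$ be their conjugates by $u_{1,\kappa_1}\otimes u_{2,\kappa_2}$. For every state $\rho$ of $D_1D_2$,
\begin{equation}\label{eq:jointoutput}
(\cA_1\otimes\cA_2)(\rho\otimes\psi)=\frac1{d^4}\sum_{\boldsymbol\kappa}(w_{\kappa_1}\otimes w_{\kappa_2})\rho(w_{\kappa_1}\otimes w_{\kappa_2})^\dagger\otimes\omega_{\boldsymbol\kappa}.
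\end{equation}

Choose all $u_{j,\kappa}$ independently from the Haar measure. Suppose that $\kappa_1'\neq\kappa_1$. Then $\Pi_{\boldsymbol\kappa'}$ is independent of $u_{1,\kappa_1}$. Averaging $\omega_{\boldsymbol\kappa}$ over this unitary gives the tensor product of $I/k$ with a unitary conjugate of an output of $\cN_2$, which is at most $2I/k^2$. The case $\kappa_2'\neq\kappa_2$ is symmetric. Hence
\begin{equation}
\EE\Tr[\Pi_{\boldsymbol\kappa'}\omega_{\boldsymbol\kappa}]\leq\frac{2\Tr[\Pi]}{k^2}\leq2\theta\qquad\text{for }\boldsymbol\kappa'\neq\boldsymbol\kappa .
\end{equation}
By the Hayashi--Nagaoka inequality~\cite[Lemma~2]{HN03}, the square-root measurement formed from the projections $\Pi_{\boldsymbol\kappa}$ fails on $\omega_{\boldsymbol\kappa}$ with probability at most
\begin{equation}
2\Tr[(I-\Pi_{\boldsymbol\kappa})\omega_{\boldsymbol\kappa}]+4\sum_{\boldsymbol\kappa'\neq\boldsymbol\kappa}\Tr[\Pi_{\boldsymbol\kappa'}\omega_{\boldsymbol\kappa}].
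\end{equation}
The first term is zero, and the second has expectation at most $8d^4\theta=\delta$. We can therefore fix the unitaries so that the error probability, averaged over $\boldsymbol\kappa$, is at most $\delta$.

Let $\cD$ perform this measurement and undo the Weyl operators for the estimated keys. By~\eqref{eq:jointoutput}, the resulting channel on $D_1D_2$ is a mixture of unitary channels in which the identity has weight at least $1-\delta$. This proves~\eqref{eq:main} with $\cA_1\otimes\cA_2$ in place of $\cA\otimes\cA$.

\underline{A single channel:} We finish with a standard switch (cf.~\cite{Has09,Wan26}). Add one qubit to the auxiliary input. Let $\cA$ measure this qubit, apply $\cA_1$ or $\cA_2$ according to the outcome, and discard the outcome. Every output of $\cA$ is a mixture of outputs of $\cA_1$ and $\cA_2$. Thus $\cA$ is $\tanh(\varepsilon/2)$-randomizing, and hence $\varepsilon$-QLDP. Appending to $\psi$ the two switch states that select $\cA_1$ and $\cA_2$ completes the proof.
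\end{IEEEproof}

\medskip
For a channel $\cN$, let $\eta_T(\cN):=\sup_{\rho\neq\sigma}T(\cN(\rho),\cN(\sigma))/T(\rho,\sigma)$ denote its trace-distance contraction coefficient.

\begin{corollary}[No Dimension-Independent Composition]\label{cor:nocomp}
For all $\varepsilon>0$, $\varepsilon'\geq0$, and $\delta'\in[0,1)$, there is an $\varepsilon$-QLDP channel $\cA$ such that $\cA\otimes\cA$ is not $(\varepsilon',\delta')$-QLDP, and
\begin{equation}
\eta_T(\cA)\leq\tanh(\varepsilon/2),\qquad\eta_T(\cA\otimes\cA)>\delta'.
\end{equation}
The violation occurs for two inputs that differ only in one classical bit held by the first user.
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{thm:main} with $d=2$ and $\delta<(1-\delta')/(1+e^{\varepsilon'})$. Consider the inputs $|00\rangle\langle00|\otimes\psi$ and $|10\rangle\langle10|\otimes\psi$, and the test that applies $\cD$ and accepts if $D_1$ is found in the state $|0\rangle$. It accepts the first input with probability at least $1-\delta$, and the second with probability at most $\delta$. Since $1-2\delta\geq1-\delta-e^{\varepsilon'}\delta>\delta'$, both claims about $\cA\otimes\cA$ follow. The bound on $\eta_T(\cA)$ is~\eqref{eq:NW}.
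\end{IEEEproof}

\begin{remark}[Entangled Inputs and Quantum Outputs Are Both Needed]
If $\rho$ and $\sigma$ are separable, then $(\cA\otimes\cA)(\rho)\leq e^{2\varepsilon}(\cA\otimes\cA)(\sigma)$, by averaging the inequality for product states. The same bound holds for all inputs if $\cA$ has classical output. In that case, the largest and smallest eigenvalues of each measurement operator differ by a factor of at most $e^\varepsilon$, and these factors multiply under tensor products.
\end{remark}

\section{Applications to Private Quantum Hypothesis Testing}\label{sec:testing}

\textit{Problem setup}: Fix distinct states $\rho$ and $\sigma$ of a system $D$, with prior probabilities $\pi\in(0,1)$ and $1-\pi$. The optimal error probability for distinguishing them is $p_e(\rho,\sigma)=\frac12(1-\|\pi\rho-(1-\pi)\sigma\|_1)$. The non-private sample complexity is
\begin{equation}
\SC_{(\rho,\sigma)}(\alpha):=\min\{n\geq1:p_e(\rho^{\otimes n},\sigma^{\otimes n})\leq\alpha\}.
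\end{equation}
In the private setting of~\cite{NW25,CHR24}, each of $n$ users holds one copy of the unknown state and releases it through an $\varepsilon$-QLDP channel.

We now allow the users to share a state $\psi_{A_1\cdots A_n}$ that does not depend on the hypothesis. Each user applies the same channel $\cA_{DA\to B}$, which must be $\varepsilon$-QLDP on its entire input $DA$. The users do not communicate, and the curator receives only the channel outputs. Let $\SC^{\varepsilon,\mathrm{ent}}_{(\rho,\sigma)}(\alpha)$ be the least $n\geq1$ for which some $\cA$ and $\psi$ achieve
\begin{equation}
p_e\big(\cA^{\otimes n}(\rho^{\otimes n}\otimes\psi),\,\cA^{\otimes n}(\sigma^{\otimes n}\otimes\psi)\big)\leq\alpha .
\end{equation}

\begin{corollary}[Sample Complexity with Entangled Users]\label{cor:SC}
For every $\varepsilon>0$ and all $0<\alpha'<\alpha<1$,
\begin{equation}
\SC_{(\rho,\sigma)}(\alpha)\leq\SC^{\varepsilon,\mathrm{ent}}_{(\rho,\sigma)}(\alpha)\leq\SC_{(\rho,\sigma)}(\alpha')+1 .
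\end{equation}
In particular, two users suffice for orthogonal states, at every privacy level and every positive error probability.
\end{corollary}

\begin{IEEEproof}
The lower bound follows from data processing. For the upper bound, let $n$ be the least even integer with $n\geq\SC_{(\rho,\sigma)}(\alpha')$. Group the users into pairs, and apply Theorem~\ref{thm:main} to each pair with $\delta=(\alpha-\alpha')/n$. Under either hypothesis, the curator recovers the $n$ samples within trace distance $n\delta/2$. The optimal non-private test then has error probability at most $\alpha'+n\delta/2\leq\alpha$.
\end{IEEEproof}

\begin{remark}[Shared Randomness Does Not Remove the Cost of Privacy]
Suppose that $\psi$ is a mixture of product states, which covers secret shared randomness. The relative entropy between any two outputs of $\cA$ is at most $\varepsilon\tanh(\varepsilon/2)$~\cite[Section~III]{NW25}. By additivity and joint convexity, the relative entropy between the curator's two possible states is then at most $n\varepsilon^2/2$. Pinsker's inequality gives $n=\Omega(1/\varepsilon^2)$ for fixed $\alpha<\min\{\pi,1-\pi\}$. The saving in Corollary~\ref{cor:SC} is thus due to entanglement.
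\end{remark}

\section{Other Applications}\label{sec:other}

\subsection{Holevo Information Stability and Capacities}

It is shown in~\cite[Section~VI]{NW25} that every $\varepsilon$-QLDP channel has Holevo information $\chi(\cA)\leq\varepsilon\tanh(\varepsilon/2)$, which serves as a stability guarantee for learning. No bound in terms of $\varepsilon$ survives a second use of the channel. Let $C$ and $Q$ denote the unassisted classical and quantum capacities, in nats.

\begin{corollary}[Unbounded Capacity of Private Channels]\label{cor:capacity}
For all $\varepsilon,\lambda>0$, there is an $\varepsilon$-QLDP channel $\cA$ with $\chi(\cA\otimes\cA)\geq2\lambda$ and $C(\cA)\geq Q(\cA)\geq\lambda$.
\end{corollary}

\begin{IEEEproof}
Fix $d$ with $\ln d>\lambda$. In Theorem~\ref{thm:main}, let $D_1D_2$ be maximally entangled with a reference system. The decoded state has fixed dimension, so by continuity its coherent information exceeds $2\lambda$ for small enough $\delta$. By data processing, the coherent information of $\cA\otimes\cA$ also exceeds $2\lambda$. This quantity is a lower bound on both $\chi(\cA\otimes\cA)$ and $2Q(\cA)$~\cite{Wil17}.
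\end{IEEEproof}

\subsection{Minimum Output Entropies}

For $\alpha\in[0,\infty]$, let $H_\alpha^{\min}(\cN)$ be the minimum R\'enyi entropy of order $\alpha$ over all outputs of $\cN$. The R\'enyi entropy is non-increasing in $\alpha$, from $H_0(\omega)=\ln\operatorname{rank}\omega$ to $H_\infty(\omega)=-\ln\|\omega\|$.

\begin{corollary}[Non-Additivity across All Orders]\label{cor:renyi}
For all $\gamma\in(0,1)$ and $\lambda>0$, there is a channel $\cN$, with some output dimension $k$, such that
\begin{equation}
H_\infty^{\min}(\cN)\geq\ln k-\gamma\qquad\text{and}\qquad H_0^{\min}(\cN\otimes\cN)\leq2\ln k-\lambda .
\end{equation}
Hence $2H_\alpha^{\min}(\cN)-H_\beta^{\min}(\cN\otimes\cN)\geq\lambda-2\gamma$ for all $\alpha,\beta\in[0,\infty]$.
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{thm:rank} with $\theta=e^{-\lambda}$, and combine $\cN_1$ and $\cN_2$ by the switch used in the proof of Theorem~\ref{thm:main}. The first bound follows from $\ln(1+\gamma)\leq\gamma$, and the second from the bound on the rank.
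\end{IEEEproof}

\section{Concluding Remarks and Future Directions}\label{sec:conclusion}

We showed that two channels satisfying QLDP with an arbitrarily small parameter can jointly release an arbitrary amount of quantum data. Certifying each device as $\varepsilon$-QLDP therefore gives no guarantee for a network, unless one also restricts the dimensions, the entanglement between users, or the form of the channels. This supports using privacy definitions that include a reference system, such as that of~\cite{LGY26}, even when every system reaching the curator has been privatized.

Our result is an existence theorem, and the dimensions produced by the proof are very large. It remains open how small $\varepsilon$ must be, as a function of the dimension, for some form of composition to hold; the inverse input dimension suffices~\cite{BNL26}. We also do not know whether Theorem~\ref{thm:main} holds with $\delta=0$, or whether the channel $\cA$ can be chosen to break entanglement.

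\appendix

\subsection{Proof of Proposition~\ref{prop:gadget}}

Choose $q=2^l$, with $l\geq1$, such that $3/\sqrt q\leq\eta$. Throughout this proof, the indices $a,b,y,z$ range over $\mathbb F_2^{2l}$, which has $q^2$ elements. Let $P_a$ be the real Pauli matrices on $\CC^q$; that is, the tensor products of $I,\mathsf X,\mathsf Z,\mathsf{XZ}$ on $l$ qubits. They are orthogonal matrices and satisfy $P_aP_z=\chi_z(a)P_zP_a$, where $\chi$ is a symmetric, nondegenerate, $\pm1$-valued bicharacter. The Bell vectors
\begin{equation}
|\Phi_z\rangle:=q^{-1/2}\sum_{i,j}(P_z)_{ij}|i,j\rangle
\end{equation}
form an orthonormal basis, and $(P_a\otimes P_a)|\Phi_z\rangle=\chi_z(a)|\Phi_z\rangle$.

On $\CC^{q^2}$, let $t_z:=\sum_a\chi_z(a)|a\rangle\langle a|$, so that $t_z^2=I$. Let $|\hat y\rangle:=q^{-1}\sum_a\chi_y(a)|a\rangle$ be the Fourier basis, which the operators $t_z$ permute.

\medskip
\underline{The entangler:} Let $(O_y)_y$ be a tuple from Fact~\ref{fact:perm} with $s=q^2$, acting on a space $V_0$. Set $V:=\CC^{q^2}\otimes V_0$ and
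\begin{equation}
\Lambda:=\sum_y|\hat y\rangle\langle\hat y|\otimes O_y .
\end{equation}
Let $Q_0,Q_1,Q_2$ be copies of $\CC^q$, and let $C_i:=\sum_a|a\rangle\langle a|\otimes I_{V_0}\otimes P_a$ act on $V\otimes Q_i$. Define
\begin{equation}
V':=Q_1\otimes Q_2,\qquad R:=C_1\Lambda C_2 .
\end{equation}

For unit vectors $v,v'\in V'$, let $M$ be the $q^2\times q^2$ matrix with entries $M_{ab}:=\langle v|P_a\otimes P_b|v'\rangle$. The partial matrix element of $R$ is the following operator on $V$:
\begin{equation}
\langle v|R|v'\rangle=\sum_{a,b,y}M_{ab}\,\frac{\chi_y(a)\chi_y(b)}{q^2}\,|a\rangle\langle b|\otimes O_y=\sum_yX_y\otimes O_y,\qquad X_y:=\frac{t_yMt_y}{q^2}.
\end{equation}
Averaging the conjugation by $t_y$ over $y$ deletes off-diagonal entries. Thus
\begin{equation}
\sum_yX_yX_y^\dagger=q^{-2}\operatorname{diag}(MM^\dagger),\qquad\sum_yX_y^\dagger X_y=q^{-2}\operatorname{diag}(M^\dagger M).
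\end{equation}
For fixed $a$, we have $M_{ab}=\Tr[P_bZ_a]$, where $Z_a:=\Tr_{Q_1}[(P_a\otimes I)|v'\rangle\langle v|]$ has trace norm at most one. Orthogonality of the Pauli matrices gives $\sum_b|M_{ab}|^2=q\|Z_a\|_2^2\leq q$. The columns of $M$ obey the same bound. Both sums above therefore have norm at most $1/q$.

By Fact~\ref{fact:perm}, the limit superior of $\|\langle v|R|v'\rangle\|$ along the sequence of tuples is at most $2/\sqrt q$. These norms are equicontinuous functions of $(v,v')$ on a compact set. We can thus fix one tuple for which they are at most $3/\sqrt q$ for all $v,v'$. This gives $\mu(R)\leq\eta$.

\medskip
\underline{The exchange relation:} Let $\mathbb G$ be the group of unitaries on $V$ generated by $\Lambda$ and the $t_z$. In the Fourier basis, each of its elements is a block permutation matrix whose nonzero blocks lie in the finite group generated by the $O_y$. Hence $\mathbb G$ is finite. Set
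\begin{equation}
K:=\ell_2(\mathbb G)\otimes Q_0,\qquad\Gamma:=\sum_{h\in\mathbb G}h\otimes|h\rangle\langle h|,\qquad r_z|h\rangle:=|h\,t_z\Lambda t_z\rangle .
\end{equation}
Here $\Gamma$ acts on $V\otimes\ell_2(\mathbb G)$, and $r_z$ acts on $\ell_2(\mathbb G)$. With $\mathsf F$ denoting the swap of $Q_0$ and $Q_2$, define the unitaries
\begin{equation}
W:=\Gamma C_0,\qquad W':=\mathsf F\sum_zr_z\otimes|\Phi_z\rangle\langle\Phi_z|_{Q_0Q_1}\otimes(P_z)_{Q_2},
\end{equation}
which act on $V\otimes K$ and $V'\otimes K$, respectively. Directly from the definitions,
\begin{equation}\label{eq:identities}
r_z^\dagger\Gamma r_z=\Gamma\,t_z\Lambda t_z,\qquad(P_z)_{Q_2}^\dagger C_2(P_z)_{Q_2}=t_zC_2,\qquad C_0C_1=\sum_zt_z\otimes|\Phi_z\rangle\langle\Phi_z|_{Q_0Q_1}.
\end{equation}
The operator $\mathsf FW\mathsf F=\Gamma C_2$ acts trivially on $Q_0Q_1$. Therefore
\begin{align}
W'^\dagger WW'&=\sum_z|\Phi_z\rangle\langle\Phi_z|_{Q_0Q_1}\otimes(\Gamma\,t_z\Lambda t_z)(t_zC_2)\\
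&=\Gamma\Big(\sum_zt_z\otimes|\Phi_z\rangle\langle\Phi_z|_{Q_0Q_1}\Big)\Lambda C_2\\
&=\Gamma C_0C_1\Lambda C_2=WR,
\end{align}
where the first equality uses the first two identities in~\eqref{eq:identities}, the second uses $t_z^2=I$, and the third uses the last identity in~\eqref{eq:identities}. This is the relation in~\eqref{eq:exchange}.

\medskip
\underline{Biunitarity:} The partial transpose of $W$ on $K$ equals $\Gamma\,(\sum_a|a\rangle\langle a|\otimes I_{V_0}\otimes P_a^{\mathsf T})$, which is unitary. The entries of $W'$, with the registers ordered as $\ell_2(\mathbb G),Q_0,Q_1,Q_2$, are
\begin{align}
\langle h',o_0,o_1,o_2|W'|h,i_0,i_1,i_2\rangle&=\frac1q\sum_z\langle h'|r_z|h\rangle\,(P_z)_{o_2o_1}(P_z)_{i_0i_1}(P_z)_{o_0i_2}\\
&=\sum_z\langle h'|r_z|h\rangle\,\langle o_0,i_2|\Phi_z\rangle\langle\Phi_z|o_2,o_1\rangle\,\langle i_1|P_z^{\mathsf T}|i_0\rangle .
\end{align}
After partial transposition on $V'=Q_1\otimes Q_2$, the row index is $(h',o_0,i_1,i_2)$ and the column index is $(h,i_0,o_1,o_2)$. Up to permutations of the registers on either side, the partial transpose is thus
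\begin{equation}
\sum_zr_z\otimes|\Phi_z\rangle\langle\Phi_z|\otimes P_z^{\mathsf T}.
\end{equation}
This operator is unitary, so $W'$ is biunitary and the proof is complete.

\end{document}
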